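# Moment Checkpointing for Adjoint Multistage Schemes: A Product Law for Memory and Recomputation on Nonstiff Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how much of a forward integration must be repeated when an adjoint gradient is computed with memory for $s$ state vectors. Schedules that store solutions and stage values repeat nearly all of the $m$ time steps unless $s$ is proportional to $m$. We show that weighted time averages are much better checkpoints for nonstiff problems on a fixed interval whose right-hand side and Jacobian have $p\ge2$ bounded derivatives. In exact arithmetic, with $R$ reevaluations of the right-hand side, the adjoint of a Runge–Kutta method of order $p$ with abscissae in $[0,1]$ can be run with gradient error
$$O\big(m^{-p}+s^{-p}(s+R)^{-p}\big).$$
Full order therefore needs only $O(m/s)$ recomputations, and none once $s\ge\sqrt m$. A specially constructed explicit scheme attains the same bound with an exact discrete adjoint. In high dimension, the second term is optimal among deterministic offline algorithms whose checkpoints depend continuously on the problem. Randomization improves this term by the factor $(s+R)^{-1/2}$. In high dimension, no algorithm with $w$-bit words can improve it further by more than a power of $w$.

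**Keywords:** checkpointing, adjoint method, Runge–Kutta methods, superconvergence, lower bounds.

## 1. Introduction

The adjoint method supplies the gradients used in optimal control, data assimilation, and the training of differential equation models. It visits the forward trajectory in reverse order, so the trajectory must be either kept or computed again. For the system
$$\dot u=f(t,u),\qquad u(0)=u_0\in\mathbb R^d,\qquad 0\le t\le1, \tag{1}$$
an $\ell$-stage Runge–Kutta method with step $h=1/m$ reads
$$U_i=u_\nu+h\sum_j a_{ij}f(t_\nu+c_jh,U_j),\qquad u_{\nu+1}=u_\nu+h\sum_i b_if(t_\nu+c_ih,U_i). \tag{2}$$
The gradient of $\psi(u_m)$ with respect to $u_0$ is $\lambda_0$, where $\lambda_m=\nabla\psi(u_m)$ and
$$\mu_i=h\,f_u(t_\nu+c_ih,U_i)^T\Big(b_i\lambda_{\nu+1}+\sum_ja_{ji}\mu_j\Big),\qquad \lambda_\nu=\lambda_{\nu+1}+\sum_i\mu_i. \tag{3}$$

Griewank and Walther [2] found the best schedule, `Revolve`, for checkpoints that hold solutions. Zhang and Constantinescu [1] observed that a checkpoint may also hold stage values, and their `CAMS` algorithm chooses between the two by dynamic programming. Related mixed strategies appear in [3, 4]. The saving is additive: $\ell$ stored stage vectors spare one step. Reversible integrators [5, 6] need only a few vectors, but they evaluate $f$ again at every step. Lossy compression and sketching [8–10] avoid recomputation at the price of an error in the gradient.

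The observation in [1] raises a broader question. If a checkpoint may contain anything, how many recomputations are needed for a gradient with the order of accuracy of the time integration? We answer this question for nonstiff problems of finite smoothness, as defined in Section 2. The paper makes the following contributions.

1. We store local moments of the numerical solution, that is, its averages against polynomials. The adjoint of (2) then keeps order $p$ whenever $s(s+R)\ge m$ and $s$ exceeds a constant (Theorem 1). The saving is thus multiplicative.
2. We construct an explicit multistage scheme whose *exact* discrete adjoint fits the same budget (Theorem 2).
3. We prove that, in high dimension, $s(s+R)\gtrsim m$ is necessary for every deterministic offline algorithm with continuous checkpoint data, whatever integrator it uses (Theorem 3).
4. We show that a randomized variant gains half an order in $s+R$. In high dimension, this rate is optimal among all algorithms with finite words, up to a power of the word length (Theorems 1 and 4).

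To first order, the gradient error is the integral of the trajectory error against a smooth weight. If the trajectory error has vanishing moments, this integral is a product of two small quantities. Recomputation controls one of them, and memory controls the other.

This mechanism is familiar from Galerkin superconvergence [11], and the square-root relation between the meshes recalls two-grid methods [12]. Runge–Kutta schemes with many stages but few independent stage vectors occur in [13]. We also borrow a two-sided recurrence from [7] and a random correction from [14, 15]. The lower bounds use bump functions [16], the antipodal argument for nonlinear widths [17], and a direction hidden from all queries [18]. To our knowledge, the product law and its optimality are new.

## 2. Checkpointing problems at a given accuracy

### 2.1 Number of recomputations as a cost measure

Fix an integer $p\ge2$. The class $\mathcal F_p$ consists of the problems (1) for which $f$ and $f_u$ are $p$ times continuously differentiable in $(t,u)$, with all partial derivatives of orders $0,\dots,p$ bounded by $1$. The first two derivatives of $\psi$ are also bounded by $1$. Norms are Euclidean norms and the induced operator norms. This is the usual smoothness under which (2)–(3) has order $p$. The *error* of an algorithm is the distance from its output to $\nabla_{u_0}\psi(u(1))$.

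An algorithm accesses $f$ through evaluations $f(t,u)$ and adjoint products $f_u(t,u)^T\lambda$. Its *forward sweep* is everything before the first adjoint product. A *recomputation* is any later evaluation of $f$. As in [1], one *unit* of memory holds one vector in $\mathbb R^d$, and memory access is free. Our count of units includes working vectors. Random numbers, when used, come from a free source that can be read again.

The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $p$ and the Runge–Kutta coefficients, never on $d$. All upper bounds assume exact arithmetic.

### 2.2 Minimizing the number of recomputations

**Problem 1.** Given $s$ units with unrestricted content and $R$ recomputations, determine the smallest worst-case error on $\mathcal F_p$. In particular, determine when the error $O(m^{-p})$ of (2)–(3) can be retained.

For comparison, a `CAMS` schedule ends its forward sweep with the stages of at most $s/\ell$ steps in checkpoints. All other steps except the last must be repeated. It therefore needs $R\ge\ell(m-1)-s$.

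## 3. A checkpointing scheme based on moments

We group the $m$ steps into $n$ *windows* and divide each window into $k$ *cells*. Both consist of whole steps and are as equal in length as possible. With a sufficiently large constant $C_0$, we take
$$n=\Big\lfloor \frac{\min(s,m)}{C_0}\Big\rfloor,\qquad k=\max\Big(1,\Big\lfloor\frac{\min(R,m)}{C_0n}\Big\rfloor\Big),$$
and write
$$H=1/n,\qquad \kappa=1/(nk),\qquad \delta=H\kappa^p .$$
Throughout, $s$ and $m$ are at least $C_0$. If $s+R\le m$, then $H\asymp1/s$ and $\kappa\asymp1/(s+R)$. Otherwise $\kappa\asymp h$. In both cases
$$(H\kappa)^p\lesssim m^{-p}+s^{-p}(s+R)^{-p},\qquad H^p\kappa^{p+1/2}\lesssim m^{-p}+s^{-p}(s+R)^{-p-1/2}. \tag{4}$$

On each window, $\Pi$ denotes the $L^2$-orthogonal projection onto polynomials of degree at most $p-2$. By scaling, it is bounded in the maximum norm independently of $H$. We use Markov's inequality in the following form: a polynomial of degree at most $p$ that is $O(L^r)$ on an interval of length $L\le1$ has bounded derivatives up to order $r$.

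**Lemma 1.** *If $\omega$ and its first $p-1$ derivatives are bounded on a window, then $|(I-\Pi)\omega|\lesssim H^{p-1}$, and $\Pi\omega$ and all its derivatives are bounded.*

*Proof.* The function $\omega$ is within $O(H^{p-1})$ of its Taylor polynomial of degree $p-2$. Since $\Pi$ reproduces this polynomial, the same holds for $\Pi\omega$. Markov's inequality gives the derivative bounds. ∎

### 3.1 A coarse predictor

Consider a cell with endpoints $\tau$ and $\tau'$, in either order. Let $Pg$ interpolate a function $g$ at the $p$ Gauss points of the cell, and set
$$(Qg)(t)=\int_\tau^tPg .$$
The randomized version of $Q$ draws $\theta$ uniformly from the cell and adds $(\tau'-\tau)(g-Pg)(\theta)$ whenever $\theta$ lies between $\tau$ and $t$. If $g$ has $p$ bounded derivatives, the quadrature error $q(t)=(Qg)(t)-\int_\tau^tg$ is $O(\kappa^{p+1})$ in both versions. In the randomized version, $\mathbb Eq(t)=0$.

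The local approximation from $(\tau,z)$ is $V=V^{p+1}$, where
$$V^0\equiv z,\qquad V^{l+1}=z+Qf(\cdot,V^l),\qquad l=0,\dots,p .$$
The randomized variant uses the random rule only in the last iteration, with an independent $\theta$ for each local approximation.

Let $\tau_0<\dots<\tau_k$ be the cell boundaries of a window, and let $y$ be a starting value. Write $V_j^+$ and $V_j^-$ for the local approximations from $(\tau_j,z_j)$ on the cells to the right and to the left of $\tau_j$. Define
$$z_0=y,\qquad z_1=V_0^+(\tau_1),\qquad z_{j+1}=z_{j-1}+V_j^+(\tau_{j+1})-V_j^-(\tau_{j-1}). \tag{5}$$
The *predictor* is $v=V_j^+$ on $[\tau_j,\tau_{j+1})$. Recurrence (5) can be solved explicitly for $z_{j-1}$. Hence $v$ can be scanned from left to right and back with $O(1)$ units and $O(1)$ evaluations per cell.

**Lemma 2.** *Let $\varphi$ solve the differential equation with $\varphi(\tau_0)=y$, and let $e=v-\varphi$. Then $|e|\lesssim\delta$, and the polynomial pieces of $v$ have bounded derivatives. In the randomized variant we also have, for each $t$,*
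$$|\mathbb Ee(t)|\lesssim H\kappa^{p+1},\qquad \mathbb E|e(t)|^2\lesssim H\kappa^{2p+1}. \tag{6}$$
*Only bounds on $f$ and its first $p$ derivatives are needed.*

*Proof.* Let $S$ be the exact solution through $(\tau,z)$. For $l<p$,
$$V^{l+1}-S=\int_\tau^tP\big[f(\cdot,V^l)-f(\cdot,S)\big]+\int_\tau^t(P-I)f(\cdot,S).$$
Thus $\|V^{l+1}-S\|_\infty\lesssim\kappa\|V^l-S\|_\infty+\kappa^{p+1}$, and $V^p-S=O(\kappa^{p+1})$. Comparison with the Taylor polynomial of $S$ and Markov's inequality show that $V^p$ has bounded derivatives. So $g=f(\cdot,V^p)$ has $p$ bounded derivatives, and the same comparison bounds the derivatives of $Pg$, hence those of the pieces of $V$. The last iteration gives
$$V=S+q+O(\kappa^{p+2}). \tag{7}$$

Put $E_j=z_j-\varphi(\tau_j)$. The exact flow over a cell has first derivative $I+O(\kappa)$ and second derivative $O(\kappa)$. By (5) and (7),
$$|E_{j+1}|\le|E_{j-1}|+C\kappa|E_j|+C\kappa^{p+1},$$
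with $E_0=0$ and $E_1=O(\kappa^{p+1})$. Gronwall's inequality gives $|E_j|\lesssim\delta$, and then $|e|\lesssim\delta$.

Now linearize the flow about $\varphi$. Since $\kappa\delta^2\le\kappa^{p+2}$, we obtain
$$E_{j+1}=E_{j-1}+A_jE_j+q_j^+(\tau_{j+1})-q_j^-(\tau_{j-1})+O(\kappa^{p+2})$$
with deterministic matrices $A_j=O(\kappa)$. This linear recurrence has bounded solution operators. Hence $e(t)$ is a sum of at most $2k$ quadrature errors, multiplied by bounded deterministic matrices, plus $O(k\kappa^{p+2})$. In the randomized variant these errors are martingale differences of size $O(\kappa^{p+1})$. Since $k=H/\kappa$, this proves (6). ∎

### 3.2 The algorithm and its accuracy

On each time step, let $u_h$ interpolate the numerical solution at $p$ neighboring grid points. The coefficients of $\Pi u_h$ are fixed linear combinations of the vectors $u_\nu$, so they can be accumulated during the forward sweep.

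> **Algorithm 1. Adjoint computation with moment checkpoints.**
>
> 1. Integrate with (2). For each window, store the numerical solution at its left end and the $p-1$ coefficients of $\Pi u_h$.
> 2. Set $\lambda_m=\nabla\psi(u_m)$. For each window, from the last to the first:
>    - Start the predictor from the stored solution, scan it from left to right, and accumulate $\Pi v$.
>    - Scan it from right to left and form $\hat u=v+\Pi u_h-\Pi v$. During this scan, take the adjoint steps (3) with $U_i$ replaced by $\hat u(t_\nu+c_ih)$.

Each adjoint step uses the polynomial piece of $\hat u$ that belongs to that step. In the randomized variant, an adjoint step containing a jump of $v$ is split at the jump.

When $k=1$, we avoid recomputation altogether. The deterministic variant takes for $v$ the projection $\Pi_pu_h$ onto polynomials of degree at most $p$, and stores it. The randomized variant computes and stores its predictor during the forward sweep.

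**Theorem 1.** *Let (2) be an explicit or implicit method of order $p\ge2$ with abscissae in $[0,1]$. For all $s,m\ge C_0$ and $R\ge0$, Algorithm 1 uses at most $s$ units and $R$ recomputations. On $\mathcal F_p$ its error is*
$$\lesssim m^{-p}+s^{-p}(s+R)^{-p}. \tag{8}$$
*Apart from the recomputations, it takes only the usual $m$ forward steps and $m$ adjoint steps. The randomized variant adds $O(s)$ forward evaluations and $O(s+R)$ adjoint steps, and its root-mean-square error is*
$$\lesssim m^{-p}+s^{-p}(s+R)^{-p-1/2}. \tag{9}$$

*Proof.* The algorithm uses $O(n)$ units. It makes no recomputation if $k=1$ and $O(nk)$ otherwise. Both budgets are met when $C_0$ is large.

We use the standard convergence theorem: a Runge–Kutta method of order $p$ has global error $O(h^p)$ if the right-hand side has $p$ bounded derivatives on each step [19, Chapter II]. It gives $u_h-u=O(h^p)$ and, on each window, $\varphi-u=O(h^p)$. Therefore
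$$\hat u-u=(I-\Pi)(v-u)+\Pi(u_h-u)=(I-\Pi)e+O(h^p). \tag{10}$$
The polynomial $\Pi(u_h-v)$ is $O(\delta+h^p)=O(H^p)$, so the pieces of $\hat u$ have $p$ bounded derivatives. In the deterministic case $k=1$, (10) holds with $e=(\Pi_p-I)u=O(H^{p+1})=O(\delta)$. The derivative bound holds there too, because $\hat u$ is within $O(H^p)$ of a Taylor polynomial of $u$.

The modified adjoint sweep is the transpose of (2) applied to the linear equation $\dot\xi=f_u(t,\hat u(t))\xi$. Let $\hat\Phi(t,t')$ be the exact propagator of this equation, and let $\Phi(t,t')$ be the propagator with $u$ in place of $\hat u$. Put $\lambda=\nabla\psi(u(1))$. By the convergence theorem, the output is $\hat\Phi(1,0)^T\lambda+O(h^p)$. The true gradient is $\Phi(1,0)^T\lambda$.

Variation of constants gives
$$\hat\Phi(1,0)-\Phi(1,0)=\int_0^1\Phi(1,t)\big[f_u(t,\hat u)-f_u(t,u)\big]\hat\Phi(t,0)\,dt .$$
Linearizing the bracket and replacing $\hat\Phi(t,0)$ by $\Phi(t,0)$ changes this integral by $O(\|\hat u-u\|_\infty^2)$. Define the matrix $\omega(t)$ by
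$$\omega(t)\xi=\Phi(t,0)^T\big(f_{uu}(t,u(t))\xi\big)^T\Phi(1,t)^T\lambda .$$
It has $p-1$ bounded derivatives. By (10) and the self-adjointness of $\Pi$, the error vector is
$$\sum_{W}X_W+O(h^p+\delta^2),\qquad X_W=\int_W\big((I-\Pi)\omega\big)\,e\,dt ,$$
where $W$ runs over the windows. Note that $\delta^2\le H^{p+1}\kappa^{p+1}$.

Lemmas 1 and 2 give $|X_W|\lesssim H^p\delta$. The sum over the $1/H$ windows is thus $O((H\kappa)^p)$, and (4) yields (8). In the randomized variant the $X_W$ are independent, and (6) gives
$$|\mathbb EX_W|\lesssim H^{p+1}\kappa^{p+1},\qquad \mathbb E|X_W|^2\lesssim H^{2p+1}\kappa^{2p+1}.$$
Their sum has root-mean-square size $O(H^p\kappa^{p+1/2})$, and (4) yields (9). ∎

## 4. Exact discrete adjoints within the same budget

Algorithm 1 preserves the order of the gradient, but it does not return the exact derivative of the computed objective. Optimization codes often rely on that consistency. We recover it by making the forward scheme evaluate $f$ on the reconstructed trajectory itself.

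Divide each cell into subcells of length $h'\asymp\min(\kappa,hH^{-1/p})$. On a window $[a,b]$, let $(Q'g)(t)$ be the integral from $a$ to $t$ of the piecewise interpolant of $g$ at $p$ Gauss points per subcell. Let $\Gamma g$ approximate $\int_a^bg$ by the Gauss rule with $\lceil p/2\rceil$ points on each time step of length $h$.

Given the value $y$ at $a$, let $v$ be the deterministic predictor of Section 3.1. Set $\gamma_0=0$ and compute
$$\begin{aligned}\gamma_{j+1}&=\Pi\big[y+Q'f(\cdot,v+\gamma_j)-v\big],\qquad j=0,\dots,p-2,\\ y^+&=y+\Gamma f(\cdot,v+\gamma_{p-1}).\end{aligned} \tag{11}$$
The value $y^+$ starts the next window. Every argument of $f$ is $y$ plus a fixed linear combination of earlier evaluations, so (11) is an explicit multistage scheme.

**Theorem 2.** *For $p\ge2$, $s,m\ge C_0$, and $R\ge0$, scheme (11) has*
$$\lceil p/2\rceil\,m+O\big(s+R+m\,s^{-1/p}\big)$$
*stages in total. Its exact discrete adjoint can be computed with one adjoint product per stage, at most $s$ units, and at most $R$ recomputations. On $\mathcal F_p$, the errors of its final solution and its gradient satisfy (8).*

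*Proof.* *Cost.* Each of the $p$ passes in (11) scans its own copy of the predictor and adds values of $f$ to $O(1)$ accumulators. Over all windows, $\Gamma$ uses $\lceil p/2\rceil m$ evaluations and everything else uses $O(1/h')$. This gives the stage count.

For each window we store $y$ and the $(p-1)^2$ coefficients of $\gamma_1,\dots,\gamma_{p-1}$. We reverse the passes from last to first. For each pass, we scan the predictor to the end of the window and back, applying the chain rule on the way back. The adjoint product at a quadrature node needs only the argument $v+\gamma_j$. The value of $f$ at that node is not needed, because it enters the accumulators linearly. Only the predictor is therefore recomputed, at a total cost of $O(nk)$. If $k=1$, we store its $O(1)$ stages per window instead.

*Accuracy of the solution.* Fix a window, and let $\varphi$ and $e$ be as in Lemma 2. Put $e_j=v+\gamma_j-\varphi$, so that $e_0=e$, and let $q_j$ be the quadrature error of $Q'$ in pass $j$. Then
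$$e_{j+1}=(I-\Pi)e+\Pi\Big[\int_a^t\big(f(\cdot,\varphi+e_j)-f(\cdot,\varphi)\big)+q_j\Big]. \tag{12}$$
If $e_j=O(\delta)$, then the polynomial $\gamma_j=e_j-e$ has bounded derivatives, and so $q_j=O(Hh'^p)=O(\delta)$. By induction, these bounds hold for all $j$.

Let $A(t)=f_u(t,\varphi(t))$. The local error is
$$y^+-\varphi(b)=\int_a^bA\,e_{p-1}+O(Hh^p+H\delta^2).$$
Define matrix weights by
$$\omega_{p-1}=A,\qquad \omega_j(t)=\Big(\int_t^b\Pi\omega_{j+1}\Big)A(t).$$
By Lemma 1, each $\omega_j$ has $p-1$ bounded derivatives. Each integration gains a factor $H$, so $|\omega_0|\lesssim H^{p-1}$. Linearize (12), multiply by $\omega_{j+1}$, and exchange the order of integration:
$$\int_a^b\omega_{j+1}e_{j+1}=\int_a^b\big((I-\Pi)\omega_{j+1}\big)e+\int_a^b\omega_je_j+O(H^2h'^p+H^2\delta^2).$$
Summing over $j$ and using $Hh'^p\lesssim h^p$, we find
$$y^+-\varphi(b)=\int_a^b\Big(\omega_0+\sum_{j=1}^{p-1}(I-\Pi)\omega_j\Big)e+O(Hh^p+H\delta^2).$$
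The weight in parentheses is $O(H^{p-1})$. The local error is thus $O\big(H(h^p+(H\kappa)^p)\big)$, and summation over the windows gives (8). This argument used only bounds on $f$ and its first $p$ derivatives.

*Accuracy of the gradient.* Differentiating the scheme in a unit direction $\xi_0$ is the same as applying it to
$$\dot u=f(t,u),\qquad\dot\xi=f_u(t,u)\xi .$$
Because $|f_u|\le1$, the $\xi$-component of any stage is at most $1+O(H)$ times its size at the start of the window. All these components therefore stay bounded. For bounded $\xi$, the extended right-hand side has $p$ bounded derivatives, so the preceding estimate applies uniformly in $\xi_0$. It bounds the error of the discrete Jacobian in operator norm, and hence the error of the gradient. ∎

**Remark 1.** Take $s=\lceil\sqrt m\rceil$ and $R=0$. Then (11) has $(\lceil p/2\rceil+o(1))m$ stages, and every Runge–Kutta method of order $p$ has at least $\lceil p/2\rceil$ stages per step. Thus the recomputation has not been moved into the forward sweep. The stage values span only $O(\sqrt m)$ dimensions, and this number determines the storage.

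## 5. Optimality among algorithms with unrestricted checkpoints

The lower bounds constrain only the number $M\ge1$ of forward evaluations, the memory at the end of the forward sweep, and the number of recomputations. The reverse sweep may use unlimited working memory and any number of adjoint products. Some assumption on the dimension is necessary, since $d$ units can hold the whole sensitivity matrix.

### 5.1 A family of hard problems

Let $D=\lfloor(d-1)/2\rfloor\ge2$, so that $d\le3D$. Write $u=(x,y,z)\in\mathbb R^D\times\mathbb R^D\times\mathbb R$, with one unused coordinate if $d$ is even. Take $u_0=0$ and $\psi=z$.

In this section $n$ is an even integer to be chosen, $k=\max(1,\lceil4R/n\rceil)$, and $N=nk$. Thus $4R\le N\le n+4R$. Let $\beta\ge0$ be smooth and supported in $(0,1)$, with integral $1$. Let $\chi(x)=\chi_0(|x|^2)x$, where $\chi_0$ is smooth, equals $1$ on $[0,1]$, and vanishes beyond $2$.

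For vectors $|\sigma_{ij}|\le1$ and matrices $|B_i|\le1$, with $0\le i<n$ and $0\le j<k$, consider
$$\begin{aligned}\dot x&=cN^{-p}\sum_{i,j}\sigma_{ij}\big[\beta(3Nt-3ki-j)-\beta(3Nt-3ki-2k-j)\big],\\ \dot y&=0,\\ \dot z&=c\,n^{-p-1}\sum_i\beta(3nt-3i-1)\,\big\langle B_i\chi(nx),\chi(ny)\big\rangle .\end{aligned} \tag{13}$$
The bumps have disjoint supports. Each differentiation costs a factor $O(N)$ in the first line and $O(n)$ in the third. Hence (13) belongs to $\mathcal F_p$ for a small $c>0$ depending only on $p$.

In the first third of the block $[i/n,(i+1)/n]$, the variable $x$ moves from $0$ to $(c/3)N^{-p-1}\sum_j\sigma_{ij}$. It rests there during the middle third and returns to $0$ in the last third. Since $|nx|\le1$ throughout, the gradient with respect to $y(0)$ is
$$\frac{c^2}{9}\,n^{-p}N^{-p-1}\,Y,\qquad Y=\sum_iB_i\sum_j\sigma_{ij}. \tag{14}$$

Adjoint products do not depend on $\sigma$. An evaluation of $f$ depends on at most one $\sigma_{ij}$, determined by its time argument. We call $(i,j)$ *probed* if a recomputation falls on one of its two bumps, and we call a block *good* if at most half of its $k$ indices are probed. Since $R\le N/4$, at least $n/2$ blocks are good.

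### 5.2 Deterministic offline algorithms

An algorithm is *offline* if the time arguments of its recomputations are fixed in advance, as in `Revolve` and `CAMS` with fixed step sizes.

**Theorem 3.** *Consider a deterministic offline algorithm with at most $M$ forward evaluations and $R$ recomputations. Suppose its forward sweep leaves $sd$ real numbers, $s\ge1$, that depend continuously on $f$ in the uniform norm. If $d\ge4M+3$, its worst-case error on $\mathcal F_p$ is*
$$\gtrsim s^{-p}(s+R)^{-p}.$$

*Proof.* Take $n=12s$, select $n/2$ good blocks, and put $K=nD/2$. For $\xi\in[-D^{-1/2},D^{-1/2}]^K$, regarded as one vector $\xi_i\in\mathbb R^D$ per selected block, set $\sigma_{ij}=\xi_i$ at the unprobed indices of those blocks. Set all other $\sigma_{ij}$ to zero.

We first map the unit sphere of $\mathbb R^{sd+1}$ into this cube. Regard a point of the sphere as the coefficients of a polynomial of degree at most $sd$, and evaluate the polynomial at $K$ distinct points. At most $sd$ of the values vanish. By compactness, the $(sd+1)$-st smallest absolute value has a positive lower bound $\mu$ on the sphere. Divide the values by $\mu$, clip them to $[-1,1]$, and multiply by $D^{-1/2}$. This map is odd and continuous, and every $\xi$ in its image satisfies
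$$\sum_i|\xi_i|\ge\sum_i|\xi_i|^2\ge\frac{K-sd}{D}\ge\frac n4 .$$

Run the forward sweep with all $B_i=0$. By the Borsuk–Ulam theorem, some pair $\pm\xi$ in the image leaves the same memory. The two runs evaluate $f$ at no more than $2M<D$ points. Choose a unit vector $\eta\in\mathbb R^D$ orthogonal to the $y$-components of all these points.

Now set $B_i=\eta\,\xi_i^T/|\xi_i|$ in the selected blocks with $\xi_i\ne0$, and $B_i=0$ elsewhere. Use these same matrices for both signs. The third line of (13) vanishes at every point queried in the two runs, so both forward sweeps are unchanged. The reverse sweeps start from the same memory and receive the same answers, so they produce the same output. The two values of $Y$, however, are opposite and have norm at least $(k/2)(n/4)=N/8$. By (14), one of the errors is $\gtrsim(nN)^{-p}\gtrsim s^{-p}(s+R)^{-p}$. ∎

The deterministic algorithms of Sections 3 and 4 are offline and have continuous checkpoint data. This settles the second part of Problem 1 for that class.

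**Corollary 1.** *For $s,m\ge C_0$, error $O(m^{-p})$ on $\mathcal F_p$ is attainable with $R=\lceil m/s\rceil$, and with $R=0$ if $s\ge\sqrt m$. Conversely, under the hypotheses of Theorem 3, a worst-case error of at most $Cm^{-p}$ requires $s(s+R)\gtrsim C^{-1/p}m$.*

**Remark 2.** Point values of the solution cannot replace the moments. Suppose a deterministic offline reverse sweep receives only the exact values of $u$ and $\dot u$ at $s$ fixed times. Take $n=4s$ and scalar $x,y$, and replace the last line of (13) by $\dot z=c\sin x\sin y$. At least $n/4$ good blocks have no stored time in their interior. Setting the unprobed $\sigma_{ij}$ of these blocks all to $1$ or all to $-1$, and the others to zero, gives two indistinguishable problems. Their gradients differ by $\gtrsim n^{-1}N^{-p}$. The error is therefore $\gtrsim s^{-1}(s+R)^{-p}$. For $R=0$, full order would require $s\gtrsim m^{p/(p+1)}$ rather than $\sqrt m$.

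### 5.3 General algorithms with finite words

We now allow randomization, adaptive recomputation, and discontinuous encodings. A real number could then encode an unlimited amount of data, so we count bits. A *$w$-bit algorithm* receives each component of a forward evaluation rounded to $w$ bits, and it ends its forward sweep with $sdw$ bits of memory. Its computations are otherwise unrestricted.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $s\ge1$ and $d\ge C\big(w(M+s)+R\big)$. For every randomized $w$-bit algorithm with at most $M$ forward evaluations and $R$ recomputations, there is a problem in $\mathcal F_p$ on which, with probability at least $1/2$, the error is*
$$\gtrsim (sw)^{-p}(sw+R)^{-p-1/2}.$$

*Proof.* Take $n=64sw$. Draw the $\sigma_{ij}$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Independently, let the $B_i$ be diagonal with independent random signs. By (14) and averaging, it suffices to show that a deterministic algorithm estimates $Y$ within $\sqrt N/1000$ with probability at most $1/2$. Call this event success.

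*Step 1: removing the adaptivity.* The forward sweep sees $B$ only through the component $\dot z$, that is, through a string $\rho$ of $Mw$ bits. For each fixed string $\rho$, simulate the forward sweep with these answers. The resulting memory $Z$ is a function of $\sigma$ alone. We define $Z$ arbitrarily if the simulation is not a valid run.

For each fixed set $S$ of at most $R$ indices, simulate the reverse sweep from $(Z,\sigma_S,B)$, and output zero if it probes outside $S$. This defines at most $2^{Mw+N}$ estimators. On every input, one of them agrees with the algorithm. It is therefore enough to show that each succeeds with probability at most $2e^{-c_1D}$ for an absolute constant $c_1>0$. Since $N\le64sw+4R$, a union bound then completes the proof when $C$ is large.

Fix $\rho$ and $S$. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $(Z,\sigma_S)$, and let $Y'$ be the corresponding value of $Y$ with the same $B$. The pair $(\sigma,\sigma')$ is independent of $B$, and the estimator gives the same output on both members. By the Cauchy–Schwarz inequality,
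$$\Pr(\text{success})^2\le\Pr\big(|Y-Y'|\le\sqrt N/500\big). \tag{15}$$

*Step 2: many block sums differ.* Select $n/2$ blocks that are good for $S$. For a coordinate $l$, put
$$\Delta_{il}=\sqrt D\sum_j(\sigma_{ij}-\sigma'_{ij})_l .$$
Among the $K=nD/2$ pairs $(i,l)$ with $i$ selected, call a pair *separated* if $|\Delta_{il}|\ge\sqrt k/6$.

A sum of $r\ge k/2$ independent signs has atoms spaced by $2$, each of mass at most $\min(1/2,r^{-1/2})$. An open interval of radius $\sqrt k/6$ contains at most $\lceil\sqrt k/6\rceil$ atoms. This is one atom if $k\le36$ and at most $\sqrt k/3$ atoms otherwise. In both cases the interval has probability at most $1/2$.

Suppose for the moment that $\sigma$ is fixed and $\sigma'$ is conditioned only on $\sigma_S$. Hoeffding's inequality then shows that fewer than $K/4$ pairs are separated with probability at most $e^{-K/8}$. Conditioning also on $Z=\zeta$ increases this probability by at most the factor $1/\Pr(Z=\zeta\mid\sigma_S)$. Averaging over $\zeta$ gives
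$$\Pr(\text{fewer than }K/4\text{ separated pairs})\le2^{sdw}e^{-K/8}\le2^{3swD}e^{-4swD}\le e^{-D}.$$

*Step 3: the gradient detects the difference.* Suppose that at least $K/4=nD/8$ pairs are separated. Each coordinate belongs to $n/2$ pairs, so at least $D/8$ coordinates have at least $n/16$ separated pairs. For each such coordinate, $\sum_i\Delta_{il}^2\ge N/576$.

Given $(\sigma,\sigma')$, the sums $T_l=\sum_i(B_i)_{ll}\Delta_{il}$ are independent and satisfy $\mathbb ET_l^4\le3(\mathbb ET_l^2)^2$. By the Paley–Zygmund inequality, each such coordinate has $T_l^2\ge N/1152$ with probability at least $1/12$. By Chernoff's bound, at least $D/200$ of them do so, except with probability $e^{-c_2D}$ for an absolute $c_2>0$. In that case
$$|Y-Y'|^2=\frac1D\sum_lT_l^2\ge\frac{N}{480^2}.$$
The right-hand side of (15) is thus at most $e^{-D}+e^{-c_2D}$, as required. ∎

The bound of Theorem 4 differs from the second term of (9) by at most the factor $w^{2p+1/2}$.

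## 6. Conclusion

When checkpoints hold solutions and stage values, a schedule repeats nearly the whole integration unless its memory is proportional to the number of steps. For nonstiff problems with $p\ge2$ bounded derivatives of $f$ and $f_u$, we have shown that moment checkpoints replace this additive trade-off by a product law. Order $p$ is retained when $s(s+R)\gtrsim m$, either with an existing Runge–Kutta method and an approximate gradient or with scheme (11) and an exact discrete gradient. In high dimension this condition is necessary for deterministic offline algorithms with continuous checkpoint data. Randomization gains half an order in $s+R$, and in high dimension nothing more is possible up to a power of the word length.

The results have limits. The constants in our upper bounds grow exponentially with the product of the Lipschitz constant and the length of the interval, so they do not cover stiff or long-time problems uniformly. The count of recomputations matters most when adjoint products do not themselves require evaluating $f$. We have not analyzed rounding errors or run experiments. A version that is uniform in the stiffness, as reaction–diffusion problems would require, remains open.
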